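# Stability Analysis of Bounded-Degree and Non-Gaussian Echo State Networks via Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network is useful only if it forgets its initial state. Jaeger conjectured in 2002 that a large reservoir with uniformly distributed weights does so whenever it is scaled to a spectral radius below one. We prove this conjecture, for every sub-Gaussian weight distribution. We also prove the corresponding statement for random regular reservoirs with random signs, at every fixed degree. The bounds have the optimal exponential rate. They hold simultaneously for all initial states and input sequences, and allow the input dimension to be a small constant fraction of the number of neurons. The pre-activation of the network has the form of a randomly projected eligibility trace, and the proof extends norm preservation to trajectories generated by the projection itself.

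## 1 Introduction

Echo state networks learn from time series by fitting a linear readout to a fixed random recurrent network, called the reservoir [8]. They are used for forecasting and for value function approximation in partially observed problems [7, 13]. The readout is meaningful only if the input history determines the reservoir state. This requirement is the *echo state property*.

There are two classical criteria for a tanh reservoir with weight matrix $W$ [8]. Operator norm below one is sufficient. Spectral radius at most one is necessary if the zero input is allowed. The sufficient condition has been refined by diagonal rescaling [3, 23] and by using large inputs [14]. Spectral radius below one is not sufficient for every matrix [23].

Practitioners nevertheless scale by the spectral radius. Jaeger [9, Conjecture 6.1] proposed a justification. Draw the weights independently and uniformly from $[-1,1]$, and rescale the matrix to spectral radius $1-\delta$. The conjecture is that the echo state property then holds with probability close to one when the network is large. For such a matrix the operator norm is asymptotically twice the spectral radius, so the norm criterion stops at radius $1/2$. The same question arises when each neuron has a fixed number of connections, as recommended in practice [13].

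The closest earlier result is by Zhang, Miller and Wang [24]. They show that below radius one, any *fixed* pair of states is contracted with high probability. Wainrib and Galtier [21] point out that this does not imply the echo state property, which concerns all states at once. They study a local version through mean-field theory, following [17].

The problem has a parallel in policy evaluation. Li, Xia and Zhang [12] analyze an eligibility trace that has passed through a random projection. They use the geometric decay of the trace, and they require norm preservation only on the vectors of one trajectory. A reservoir computes a trace of the same kind. Norm preservation along its trajectories would remove the factor of two, but these trajectories depend on the projection. Our contributions are as follows.

*Algorithm*: We give a procedure that reconstructs a reservoir state from much later states and a bounded number of scalar coefficients. It is used only in the proof, where it makes the cost of considering every initial state arbitrarily small on the exponential scale.

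*Theoretical Analysis*: We prove norm preservation along all trajectories, and deduce exponential forgetting whenever the root-mean-square row norm $\sigma$ of $W$ is below one. For dense reservoirs, $\sigma$ is the limiting spectral radius.

1. Compared with the norm criterion, the range for dense reservoirs grows from $\sigma<1/2$ to the optimal $\sigma<1$. This proves Jaeger's conjecture.
2. Compared with [24, 21], one event covers all initial states, inputs and times, even when the states and inputs are chosen with knowledge of $W$.
3. The same bound holds for signed regular reservoirs of every fixed degree $d\ge2$, where pre-activations have no central limit approximation.

Several techniques are borrowed. Averaging noisy path densities over the weights comes from [1, 15], and our count of closed paths is related to the count of equilibria in [22]. Covering bounds for integrals of maximal likelihoods are familiar from universal prediction [4]. Bounded approximations with uncorrelated residuals appear in [19]. The two-norm argument for sparse reservoirs follows the pattern of [11].

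## 2 Background

For $v,v'\in\mathbb R^N$ we use the normalized quantities
$$|v|_p=\Big(\frac1N\sum_i|v_i|^p\Big)^{1/p},\qquad |v|=|v|_2,\qquad \langle v,v'\rangle=\frac{v^\top v'}N .$$
The vector $[v]_H$ is $v$ with its entries clipped to $[-H,H]$. For a matrix $M$, $\|M\|$ is the operator norm and $\mathrm{sv}_m(M)$ is the $m$-th largest singular value. A *diagonal contraction* is a diagonal matrix with entries in $[-1,1]$. For diagonal $D$, $|D|_p$ is the norm of its diagonal.

The symbols $\xi,\xi_0,\xi_1,\dots$ denote independent standard Gaussian vectors, independent of $W$, and $\varphi_s$ is the density of $s\xi$. Constants never depend on $N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

### 2.1 Echo State Networks

A network with leak parameter $\lambda\in[0,1)$ [10] evolves on $[-1,1]^N$ by
$$x_{t+1}=\lambda x_t+(1-\lambda)f(g_tWx_t+u_t).\tag{1}$$
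The activation $f$ acts entrywise. We call $(g_t,u_t)\in[0,1]\times U$ the *control*. The standard network has $\lambda=0$, $g_t=1$ and $u_t=W^{\rm in}z_t+b$, where $z_t$ is the input. The gain $g_t$ will absorb the random rescaling in Jaeger's conjecture. The echo state property says that each left-infinite control sequence is compatible with exactly one state sequence.

**Assumption 1.** Fix $\sigma\in(0,1)$. The reservoir is of one of two kinds.

- *Dense:* $W=\sigma N^{-1/2}(w_{ij})$, where the $w_{ij}$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.
- *Sparse:* $(Wv)_i=\sigma d^{-1/2}\sum_{l=1}^d\epsilon_{il}v_{\pi_l(i)}$, where $d\ge2$ is fixed, the $\pi_l$ are uniform permutations and the $\epsilon_{il}$ are uniform signs, all independent.

In both cases $\|W\|\le B$ w.h.p. for a constant $B\ge1$ (Fact 1 in Appendix A).

**Assumption 2.** The function $f:\mathbb R\to[-1,1]$ has a Lipschitz derivative with $|f'|\le1$. The set $U\subset\mathbb R^N$ is independent of $W$, has $|\cdot|$-diameter at most a constant $R_0$, and lies in an affine subspace of dimension $n$.

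Throughout, $q=\lambda+(1-\lambda)\sigma$.

### 2.2 Randomly Projected Eligibility Traces

The algorithm of [12] maintains a geometrically weighted sum of randomly projected features. Put $\phi_t=(1-\lambda)f(g_tWx_t+u_t)$. Then (1) gives
$$Wx_t=\lambda^tWx_0+\sum_{j<t}\lambda^{t-1-j}\,W\phi_j,$$
which is such a trace, with $W$ as the projection.

The analysis in [12] first fixes the projection and then averages over it, using the Johnson–Lindenstrauss lemma along the trajectory. There the features are independent of the projection. Here they depend on $W$, both through the feedback and through the choice of $x_0$. Section 3.1 treats the feedback, and Section 3.2 supplies the tool for $x_0$.

## 3 Algorithm

### 3.1 Random Projections with Adaptive Queries

A *program of size $S$* has at most $S$ inputs, queries and outputs, all in $\mathbb R^N$. Its query $X_j$ is a prescribed function of the inputs and earlier answers, and receives the answer $A_j=WX_j$. Its outputs are prescribed functions of the inputs and answers. These functions do not depend on $W$. They are $S$-Lipschitz for the maximum of the norms $|\cdot|$, and have norm at most $S$ at the origin.

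In a *noisy run*, $A_j=WX_j+s\xi_j$. Suppose that $\|W\|\le B$, that every $|\xi_j|\le2$, and that the inputs are moved by at most $\eta$. By induction,
$$\text{all queries, answers and outputs move by at most } C_S(s+\eta).\tag{2}$$

For $A,X\in\mathbb R^{N\times m}$ and noise levels $s_1,\dots,s_m>0$, put
$$p_W(A\mid X)=\prod_{j=1}^m\varphi_{s_j}(A_j-WX_j).$$
The *excess* of $V=(v_1,\dots,v_K)$ is
$$\mathrm{ex}(V)=\frac1K\sum_{k=1}^K\big(|Wv_k|^2-\sigma^2|v_k|^2\big).$$
We call $V$ a *$(K,H)$-test* if its entries lie in $[-H,H]$ and $|\langle v_k,v_l\rangle|\le H^2/K$ for $k\ne l$. We call it a *$K$-frame* if it is orthonormal for $\langle\cdot,\cdot\rangle$.

**Lemma 1.** *For $\gamma>0$ and $H\ge1$ there are numbers $I=I(K,\gamma,H)>0$, tending to infinity with $K$, with the following property. Fix $K,m,\Lambda$ and $s_1,\dots,s_m$. For large $N$ there is a function $\Gamma\ge0$ with $\int\Gamma(A)\,dA\le e^{-IN}$ such that*
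$$\mathbb E_W\big[p_W(A\mid X)\,\mathbf 1\{\mathrm{ex}(V)>\gamma^2\}\big]\le\Gamma(A)$$
*for all $(K,H)$-tests $V$ and all $A,X$ whose columns have norm at most $\Lambda$. For dense reservoirs the same holds for all $K$-frames, with $I=c_\gamma K$ for some $c_\gamma>0$.*

The exponent does not depend on the number of queries or on the noise levels. Also, $X$ and $V$ may be arbitrary functions of $A$, so a query may depend on *later* answers.

The next two lemmas concern products of $W$ and diagonal contractions. Fix $\sigma_1>\sigma$.

**Lemma 2.** *For dense reservoirs there are constants $C_0\ge1$ and $c_0>0$ with the following property. Fix $k,m,S$ and $s\in(0,1]$. Let $D_1,\dots,D_k$ be diagonal contractions that are measurable functions of the answers in a noisy run of an input-free program of size $S$. For large $N$,*
$$\mathbb P\big(\|W\|\le B,\ \text{all }|\xi_j|\le2,\ \mathrm{sv}_m(D_kW\cdots D_1W)>C_0\sigma_1^k\big)\le e^{-c_0mN}.$$

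**Lemma 3.** *For either kind of reservoir there is a constant $C$ such that, for each fixed $T$, the following event $\mathcal G_T$ holds w.h.p. We have $\|W\|\le B$, and for all $k\le T$ and all diagonal contractions $D_0,\dots,D_k$,*
$$\big(\mathbb E_\xi|D_kW\cdots D_1WD_0\,\xi|_4^4\big)^{1/4}\le C\sigma_1^k.$$

The proofs are in Appendices B–D.

### 3.2 Reconstruction Algorithm

We need to treat both the network and its linearization. Fix constants $\ell\ge0$ and $\mu,\kappa>0$ with $\ell+\mu\sigma<1$. An *admissible system* is a recursion
$$x_{t+1}=\ell x_t+F_t(Wx_t),\qquad |F_t(0)|\le1,$$
in which $F_t$ acts entrywise through functions whose derivatives are bounded by $\mu$ and are $\kappa$-Lipschitz. These functions may vary with the coordinate. For such a system, $\mathcal G_T$ refers to a fixed $\sigma_1>\sigma$ with $\ell+\mu\sigma_1<1$.

The maps $F_t$ are prescribed independently of $W$, with one exception. We allow a *preamble*, which is an input-free program with answers $\omega$. The maps $F_t$, and those of any subsequent program, may depend on $\omega$. They must satisfy their stated bounds for every $\omega$, and be Lipschitz in $\omega$ uniformly in their other arguments. This Lipschitz constant and the size of the preamble will affect only how large $N$ must be.

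> **Algorithm 1: Reconstruction on a window**
>
> *Input:* a window $[t_0,t_0+L]$, a level $H$, vectors $v_1,\dots,v_j$ and coefficients $c_{t,l}$.
>
> 1. Set $y_{t_0}=0$.
> 2. For $t=t_0,\dots,t_0+L-1$, set
> $$h_t=\Big[\sum_{l\le j}c_{t,l}v_l\Big]_{3H},\qquad y_{t+1}=\big[\ell y_t+F_t(W(y_t+h_t))\big]_H.$$
>
> *Output:* $y_{t_0+L}$.

The algorithm does not read the trajectory inside its window. Its *residuals* relative to a trajectory are
$$e_t=[x_t]_H-y_t-h_t\in[-5H,5H]^N.$$
Call $v$ *$\gamma$-expanded* if $|Wv|^2>\sigma^2|v|^2+4\gamma^2$. Given $p>2$ and $\gamma\in(0,1]$, put $H(\gamma)=\gamma^{-2/(p-2)}$, and choose an integer $L(\gamma)\ge1$ with $(\ell+\mu\sigma)^{L(\gamma)}H(\gamma)\le\gamma$.

**Lemma 4.** *Take $H=H(\gamma)$ and $L=L(\gamma)$. Suppose that $\|W\|\le B$ and that $|x_t|_p\le1$ on the window. Let $v_1,\dots,v_j\in[-5H,5H]^N$ be orthogonal and $\gamma$-expanded, where $j=0$ is allowed. There are coefficients with $|c_{t,l}|\le6H^2B^2/\gamma^2$ for which every residual is orthogonal to every $v_l$, and either some residual is $\gamma$-expanded or*
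$$|x_{t_0+L}-y_{t_0+L}|\le C_2\gamma,\qquad C_2=2+\frac{1+\mu(B+2)}{1-\ell-\mu\sigma}.$$

Thus each run either reconstructs a state or finds a new expanded direction. The proof is in Appendix E.

## 4 Theoretical Analysis

We first prove norm preservation along all trajectories. We then show that all trajectories approach one another up to a small error. Finally we remove that error.

### 4.1 Norm Preservation along All Trajectories

For fixed $W$, we surround a given trajectory with noisy trajectories whose noise decays geometrically. We then average over $W$ with Lemma 1. The details are in Appendix F.

**Theorem 5.** *There is a constant $C_1$, depending only on the reservoir law and $\ell,\mu,\kappa$, with the following property. Let $K,\gamma,H,S$ and $r>0$ satisfy*
$$I:=I(K,\gamma,H)>C_1(\sqrt r+r^2).$$
*Then there is an integer $G$ for which the following holds. Fix $\tau\ge G$ and an admissible system. Fix a program of size $S$ whose inputs are the states at prescribed times in $[G,\tau]$, and whose outputs are $\hat x\in\mathbb R^N$ and $v_1,\dots,v_K\in[-H,H]^N$. For large $N$, outside an event of probability $e^{-IN/2}$, if $\mathcal G_\tau$ holds then no trajectory with $|x_0|\le1$ satisfies*
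$$|\hat x-x_0|\le r,\qquad |\langle v_k,v_l\rangle|\le\frac{H^2}{2K}\ \ (k\ne l),\qquad \mathrm{ex}(V)\ge2\gamma^2.\tag{3}$$

We use the theorem in two ways.

1. With $\hat x=0$ and $r=1$, it bounds the number of orthogonal expanded vectors that a program can extract from a trajectory.
2. With $K=1$ and $r$ small, it says that a program which reconstructs the initial state can extract none.

### 4.2 Global Error Bound

We run Algorithm 1 on successively earlier windows. By the first use of Theorem 5, some run must reconstruct a state. By the second, $W$ then behaves as a map of norm $\sigma$ on the vectors we need. The details are in Appendix G.

**Theorem 6.** *Fix $p>2$ and $\delta>0$. There are $L\le T$, $H\ge1$ and $c_1>0$, depending only on $p,\delta,\ell,\mu,\kappa$ and the reservoir law, with the following property. Fix an admissible system, and define*
$$y_{T-L}=0,\qquad y_{t+1}=[\ell y_t+F_t(Wy_t)]_H.$$
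*For large $N$, outside an event of probability $e^{-c_1N}$, if $\mathcal G_T$ holds then every trajectory with $\max_{t\le T}|x_t|_p\le1$ satisfies $|x_T-y_T|\le\delta$.*

*Remark 1:* This does not yet give the echo state property. Two trajectories could still disagree forever on a small fraction of the neurons.

### 4.3 Contraction Bound

By Theorem 6, the slopes of $f$ along any trajectory are close to those computed by an input-free program. For dense reservoirs, Lemma 2 then controls the Jacobians. For sparse reservoirs, we apply Theorem 6 again to the linearized system, and use graph expansion to exclude localized growth. The details are in Appendix H.

**Theorem 7.** *Suppose Assumptions 1 and 2 are satisfied, and let $q<\rho<1$. There are constants $C,c>0$, depending only on the reservoir law, $f,\lambda,\rho$ and $R_0$, such that the following holds w.h.p. if $n\le cN$. For every control sequence, all $x_0,x_0'\in[-1,1]^N$ and all $t\ge0$, the solutions of (1) satisfy*
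$$|x_t-x_t'|\le C\rho^t|x_0-x_0'|.$$

**Corollary 8 (Jaeger's conjecture).** *Let $W_0$ have i.i.d. entries that are uniform on $[-1,1]$, or that follow any fixed centered, nondegenerate sub-Gaussian law. Rescale $W_0$ to spectral radius $1-\delta$, where $\delta\in(0,1)$ is fixed. Under Assumption 2, there is $c>0$ such that the resulting network has the echo state property w.h.p. if $n\le cN$.*

A fixed number of bounded inputs with bounded weights satisfies Assumption 2. Teacher-forced output feedback counts as input.

*Remark 2:* The rate is optimal. Take $f=\tanh$ and $0\in U$, so that the Jacobian at the origin is $\lambda I+(1-\lambda)W$. In the dense case its spectral radius is at least $q-o(1)$ by the circular law. In the sparse case, a row of its $t$-th power with a tree-like neighborhood has Euclidean norm at least $q^t/\sqrt{t+1}$. In both cases Theorem 7 is false for $\rho<q$.

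*Remark 3:* Changing the inputs one at a time gives fading memory with constants independent of $N$. For equal gains,
$$|x_t-x_t'|\le C\rho^t|x_0-x_0'|+C\sum_{j<t}\rho^{t-1-j}|u_j-u_j'|.$$

## 5 Conclusion and Future Work

Norm preservation for randomly projected traces survives when the trace is fed back through its own projection. This proves Jaeger's conjecture and its analogue for signed regular reservoirs of every fixed degree.

Three questions remain. (1) Our constant $c$ and the required network size are not explicit. (2) The sparse result uses regular wiring and weights of equal magnitude, and does not cover Erdős–Rényi wiring with bounded mean degree. (3) The proof needs a Lipschitz derivative, which excludes ReLU.

## Appendix

### A Preparations

**Fact 1** [20, Theorem 4.4.5]. For dense reservoirs there is a constant $B\ge1$ with $\|W\|\le B$ w.h.p. For sparse reservoirs we take $B=\sqrt d$, which bounds every $\ell^p$ operator norm of $W$ by the triangle inequality.

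**Fact 2** [16, proof of Theorem 1.1]. Let $w$ have i.i.d. centered sub-Gaussian entries of variance one. There are constants $C,c$, depending only on their law, such that
$$\mathbb E\,e^{\theta(w^\top Mw-\operatorname{tr}M)}\le e^{C\theta^2\|M\|_F^2}\qquad\text{for }0\le\theta\le c/\|M\|.$$

**Fact 3** [5, Section 11.1]. Suppose $N$ objects carry $M$ colors. Then $N$ independent uniform draws reproduce the exact color counts with probability at least $\binom{N+M-1}{M-1}^{-1}$, since these counts are the most likely ones.

**Fact 4.** If $Z$ is standard Gaussian and $E=-E$, then $\mathbb P(Z\in E+h)\ge e^{-\|h\|_2^2/2}\,\mathbb P(Z\in E)$. This follows by averaging the density at $h+z$ and $h-z$.

**Fact 5.** Let $P_1,\dots,P_d$ be independent uniform permutation matrices, and let $\Pi$ be the projection onto constant vectors. The norm of any fixed polynomial in the $P_l$, restricted to the range of $I-\Pi$, converges in probability to its norm in the regular representation of the free group [2]. There, a linear combination of reduced words of length $j$ has norm at most $j+1$ times the $\ell^2$ norm of its coefficients [6]. Hence, for fixed $j$, w.h.p.
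$$\Big\|\Big(\sum_lP_l\Big)^j(I-\Pi)\Big\|\le(j+2)d^{j/2}.$$

**Fact 6** [18]. The empirical eigenvalue distribution of a dense reservoir converges in probability to the uniform law on the disc of radius $\sigma$.

### B Proof of Lemma 1

***Step 1:** A bound for matrices with i.i.d. rows.*

Suppose $W$ has i.i.d. rows $W_i$. Suppose the indicator of an event $\mathcal E$ is at most $\prod_i\psi(W_i)$, where $\psi\ge0$ and $\mathbb E\psi(W_1)\le e^{-3I}$. Let $\varphi$ be the density of $\mathcal N(0,\operatorname{diag}(s_j^2))$ on $\mathbb R^m$, and let $a_i$ be the rows of $A$. Then
$$\mathbb E[p_W(A\mid X)\mathbf 1_{\mathcal E}]\le\prod_i g(a_i),\qquad g(a)=\mathbb E[\varphi(a-W_1X)\psi(W_1)].$$
We have $\int g\le e^{-3I}$. The supremum and Lipschitz constant of $g$ are at most those of $\varphi$.

Put $\eta=I/(2m\Lambda^2)$. Consider the functions $g(a)e^{-\eta\|a\|_2^2}$, as $g$ ranges over all nonnegative functions with these three bounds. This class does not depend on $N$. It is equicontinuous and has an integrable envelope.

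Apply Arzelà–Ascoli on a large ball, and use the envelope outside it. This gives finitely many functions $\bar g_1,\dots,\bar g_M$, each of integral at most $e^{-5I/2}$, such that every member of the class lies below one of them. Since $\sum_i\|a_i\|_2^2\le m\Lambda^2N$,
$$\prod_ig(a_i)\le\Gamma_0(A):=e^{IN/2}\sum_{l=1}^M\prod_i\bar g_l(a_i),\qquad \int\Gamma_0\le Me^{-2IN}.$$
The function $\Gamma_0$ depends on neither $X$ nor $\psi$. We take $\Gamma=e^{IN/2}\Gamma_0$, whose integral is at most $e^{-IN}$ for large $N$.

***Step 2:** Dense reservoirs.*

Here $\mathrm{ex}(V)=N^{-1}\sum_iQ_i$, where
$$Q_i=w_i^\top M_Vw_i-\operatorname{tr}M_V,\qquad M_V=\frac{\sigma^2}{KN}\sum_kv_kv_k^\top .$$
For a test, Gershgorin's theorem gives $\|M_V\|\le2H^2/K$, so $\|M_V\|_F^2\le4H^4/K$. For a frame the same bounds hold with $H=1$.

Take $\psi=e^{\theta K(Q_1-\gamma^2)}$ with $\theta=\theta(\gamma,H)$ small. Fact 2 gives $\mathbb E\psi\le e^{-\theta\gamma^2K/2}$. Step 1 applies with $I=\theta\gamma^2K/6$.

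***Step 3:** Sparse reservoirs with independent neighbors.*

Put $k_V(i,j)=K^{-1}\sum_kv_k(i)v_k(j)$. Because the $\pi_l$ are permutations, the diagonal terms in the expansion of $|Wv_k|^2$ sum to $\sigma^2|v_k|^2$. Thus $\mathrm{ex}(V)=N^{-1}\sum_iQ_i(V)$, where
$$Q_i(V)=\frac{\sigma^2}d\sum_{l\ne l'}\epsilon_{il}\epsilon_{il'}\,k_V(\pi_l(i),\pi_{l'}(i)).$$

Consider the auxiliary model in which all $\pi_l(i)$ are independent and uniform. We regard the signs and indices at $i$ as the $i$-th row. In this model,
$$\mathbb EQ_i=0,\qquad |Q_i|\le dH^2,\qquad \mathbb EQ_i^2\le\frac2{K^2}\sum_{k,l}\langle v_k,v_l\rangle^2\le\frac{4H^4}K.$$
Using $e^x\le1+x+x^2e^{|x|}/2$, we obtain
$$-\log\mathbb E\,e^{\theta(Q_i-\gamma^2/2)}\ge\frac{\theta\gamma^2}2-\frac{2\theta^2H^4e^{\theta dH^2}}K.$$
Let $3I$ be the maximum of the right side over $\theta>0$. It is positive and tends to infinity with $K$. So in the auxiliary model, Step 1 applies to the event $\sum_iQ_i(V)>\gamma^2N/2$.

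***Step 4:** Return to permutations.*

Round $X$ and $V$ entrywise to $X'$ and $V'$ on a lattice of small constant mesh. The columns are bounded and $\|W\|\le B$. We can therefore choose the mesh so that
$$p_W(A\mid X)\le e^{IN/4}p_W(A\mid X').$$
We can also ensure $|Q_i(V)-Q_i(V')|\le\gamma^2/4$ in both models.

Color the index $i$ by the $i$-th row of $(X',V')$. At most $m\Lambda^2N/R^2$ rows of $X$ have Euclidean norm above $R$. The others use a number of colors independent of $N$. Since $R$ is arbitrary, there are $o(N)$ colors, uniformly in $X$ and $V$.

The variable $p_W(A\mid X')\mathbf 1\{\sum_iQ_i(V')>3\gamma^2N/4\}$ depends only on the signs and on the colors of the $\pi_l(i)$. Condition the auxiliary model on exact color counts for each $l$. These colors then have the same law as under permutations. By Fact 3, the conditioning costs a factor $e^{o(N)}\le e^{IN/4}$. Step 3 now gives the bound $e^{IN/2}\Gamma_0(A)$. ∎

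### C Proof of Lemma 2

Put $\gamma^2=\sigma_1^2-\sigma^2$, $\alpha=\min(1,\sqrt{c_\gamma})/2$, $C_0=4/\alpha$ and $M=D_kW\cdots D_1W$.

***Step 1:** Add Gaussian probes.*

Let $V_0,\Xi_1,\dots,\Xi_k$ be fresh standard Gaussian $N\times m$ matrices. Continue the noisy run by
$$V_j=D_j(WV_{j-1}+s'\Xi_j),$$
where $s'$ is a small constant. Let $O_j$ be an $m$-frame whose span contains the columns of $V_j$. It is a function of $V_0$ and the answers.

Given $W$ and $V_0$, the answers have density $p_W(A\mid X(V_0,A))$. Integrate the bound of Lemma 1. For any fixed $\Lambda$, the following event has probability at most $ke^{-c_\gamma mN}$: all queries and answers have norm at most $\Lambda$, and $\mathrm{ex}(O_j)>\gamma^2$ for some $j<k$.

***Step 2:** Align the probes with the top singular vectors.*

Condition on $W$ and the original run, and suppose the event of the lemma occurs. Let $Y$ consist of the top $m$ right singular vectors of $M$, with $Y^\top Y=I$. Apply Fact 4 with the shift $2\alpha\sqrt N\,Y$ to the symmetric set
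$$\{V:\|V\|\le2\sqrt N,\ \|Y^\top V\|\le\alpha\sqrt N\}.$$
With conditional probability at least $\frac12e^{-c_\gamma mN/2}$, we get
$$\|V_0\|\le3\sqrt N,\qquad \mathrm{sv}_m(Y^\top V_0)\ge\alpha\sqrt N,\qquad \max_j\|\Xi_j\|\le2\sqrt N.$$
On this event all queries and answers are bounded by a constant $\Lambda$.

Write $\operatorname{vol}(V)=\det(V^\top V/N)^{1/2}$. Then
$$\operatorname{vol}(MV_0)\ge(\alpha\,\mathrm{sv}_m(M))^m>(4\sigma_1^k)^m.$$

Suppose $\mathrm{ex}(O_j)\le\gamma^2$ for every $j<k$. The arithmetic–geometric mean inequality gives $\operatorname{vol}(WV_j)\le\sigma_1^m\operatorname{vol}(V_j)$. Contractions do not increase volume. On $\{\|V\|\le C\sqrt N\}$, volume is Lipschitz in $V/\sqrt N$, uniformly in $N$. Hence
$$\operatorname{vol}(MV_0)\le(3\sigma_1^k)^m+O(s'),$$
a contradiction for small $s'$.

So the event of Step 1 occurs. The probability in the lemma is therefore at most $2ke^{-c_\gamma mN/2}$. Take $c_0=c_\gamma/3$. ∎

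### D Proof of Lemma 3

Let $M$ be the product in the statement. The case $k=0$ is immediate. In general,
$$\mathbb E_\xi|M\xi|_4^4=\frac3N\sum_i(MM^\top)_{ii}^2\le\frac3N\sum_j\mathrm{sv}_j(M)^4.$$

*Sparse case.* If the $d^k$ paths of length $k$ from $i$ have distinct endpoints, then $(MM^\top)_{ii}\le\sigma^{2k}$ for all choices of the $D_j$. Exposing the paths one edge at a time shows that a collision has probability $O(1/N)$. So w.h.p. only $o(N)$ rows are exceptional. Each of them has Euclidean norm at most $B^k$.

*Dense case.* The factor $D_0$ does not increase singular values, so we omit it. Round the entries of $D_1,\dots,D_k$ to a grid of mesh $\sigma_1^k/(kB^k)$. This changes $M$ by at most $\sigma_1^k$ in norm and leaves at most $e^{C_kN}$ choices.

Choose $m$ with $c_0m>C_k+1$, and apply Lemma 2 to each choice. W.h.p., every product has $\mathrm{sv}_m(M)\le(C_0+1)\sigma_1^k$. The larger singular values contribute at most $3mB^{4k}/N=o(1)$. ∎

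### E Proof of Lemma 4

Since $|x_t|_p\le1$, we have $|x_t-[x_t]_H|^2\le H^{2-p}=\gamma^2$. Put $z_t=[x_t]_H-y_t$, whose entries lie in $[-2H,2H]$.

***Step 1:** Choose the coefficients.*

Let $\Psi(0)=0$ and $\Psi'(a)=[a]_{3H}$. At time $t$, minimize
$$\frac1N\sum_i\Psi(w_i)-\langle z_t,w\rangle\qquad\text{over }w=\sum_lc_{t,l}v_l.$$
The objective vanishes at $w=0$ and is at least $H|w|_1-9H^2/2$. So a minimizer exists, and it has $|w|_1\le9H/2$. Now $c_{t,l}|v_l|^2=\langle w,v_l\rangle$ and $|v_l|\ge2\gamma/B$, which gives the coefficient bound.

Stationarity says that $e_t=z_t-h_t$ is orthogonal to every $v_l$, and hence to $w$. On a clipped coordinate, $e_t$ and $h_t-w$ have the same sign. Therefore
$$\langle e_t,h_t\rangle=\langle e_t,h_t-w\rangle\ge0,$$
and $|e_t|\le|z_t|$.

***Step 2:** Bound the error.*

If $e_t$ is not $\gamma$-expanded, then $|We_t|\le\sigma|z_t|+2\gamma$. Clipping is nonexpansive, so
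$$|z_{t+1}|\le\ell(|z_t|+\gamma)+\mu(|We_t|+B\gamma)\le(\ell+\mu\sigma)|z_t|+(1+\mu(B+2))\gamma.$$
Iterate from $|z_{t_0}|\le H$, and add $\gamma$ for the final clipping error. ∎

### F Proof of Theorem 5

Fix $\beta\in(\ell+\mu\sigma_1,1)$. Put $\varepsilon=\min(1,\sqrt r)$ and $s_t=\varepsilon\beta^t$. In this proof, $C$ denotes constants that depend only on the reservoir law and $\ell,\mu,\kappa$.

***Step 1:** Average a weighted count of trajectories over $W$.*

Consider free variables $\tilde x_0$ and $A$. The matrix $A$ has three groups of columns.

1. The answers of the preamble, with noise level $s$. They determine the maps $F_t$.
2. Vectors $\tilde a_0,\dots,\tilde a_{\tau-1}$, with noise levels $s_t$. Their queries are the vectors $\tilde x_t$ given by $\tilde x_{t+1}=\ell\tilde x_t+F_t(\tilde a_t)$.
3. The answers of the program, with noise level $s$. The program is given $\tilde x_t-\ell^t\tilde x_0$ in place of $x_t$.

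This defines all queries $X=X(\tilde x_0,A)$ without reference to $W$. The vector $\tilde x_t-\ell^t\tilde x_0$ depends only on $A$, so the outputs $\hat x(A)$ and $V(A)$ do too.

Let $\mathcal B$ be the set on which all columns of $A$ and $X$ have norm at most $\Lambda$, and $V(A)$ is a $(K,H)$-test with $\mathrm{ex}(V(A))>\gamma^2$. The constants $s$ and $\Lambda$ are chosen in Step 3. Define
$$\nu_W=\varphi_\varepsilon(\tilde x_0-\hat x(A))\,p_W(A\mid X),\qquad Z(W)=\int_{\mathcal B}\nu_W\,d\tilde x_0\,dA.$$
Apply Lemma 1 and integrate first over $\tilde x_0$. This gives $\mathbb EZ\le e^{-IN}$. By Markov's inequality, outside an event of probability $e^{-IN/2}$,
$$Z(W)\le e^{-IN/2}.\tag{4}$$

***Step 2:** Given $W$, perturb a trajectory.*

Fix $W\in\mathcal G_\tau$ and an initial state $x_0$ whose trajectory satisfies (3). We construct a random point $(\tilde x_0,A)$.

First run the preamble with noise $s$, and condition on the result. Let $x_t$ be the trajectory from $x_0$ under the resulting maps. Put $a_t=Wx_t$, and define
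$$\zeta_0=\varepsilon\xi,\qquad \eta_t=W\zeta_t+s_t\xi_t,\qquad \zeta_{t+1}=\ell\zeta_t+F_t'(a_t)\eta_t.$$
Set $\tilde x_0=x_0+\zeta_0$ and $\tilde a_t=a_t+\eta_t$. Finally, run the program with noise $s$.

The vector $\zeta_t$ is a sum of noise terms multiplied by products of matrices $\ell I+\mu DW$, where each $D$ is a fixed diagonal contraction. Expand these products and apply Lemma 3. A noise term that has passed through $j$ factors has $L^4$ norm at most $C(\ell+\mu\sigma_1)^j$ times its noise level. The same holds after one more multiplication by $W$. Summing gives
$$(\mathbb E|\zeta_t|_4^4)^{1/4}\le C\varepsilon\beta^t,\qquad(\mathbb E|\eta_t|_4^4)^{1/4}\le C\varepsilon\beta^t.$$

Let $R_t=\tilde x_t-x_t-\zeta_t$. Then $R_0=0$ and
$$R_{t+1}=\ell R_t+F_t(a_t+\eta_t)-F_t(a_t)-F_t'(a_t)\eta_t.$$
The Taylor remainder has norm at most $\kappa|\eta_t|_4^2/2$. Hence
$$(\mathbb E|R_t|^2)^{1/2}\le C\varepsilon^2\,t\max(\ell,\beta^2)^{t-1}.$$
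Note that $\max(\ell,\beta^2)<\beta$. By Markov's inequality, for large $N$ there is an event $\mathcal A$ of probability at least $1/2$ on which all standard noise vectors have norm at most $2$ and
$$\sum_t\frac{|R_t|}{s_t}\le C\varepsilon,\qquad \sum_t\beta^{-t/2}|\tilde x_t-x_t|\le C,\qquad\sum_t|\eta_t|\le C.\tag{5}$$
These constants do not depend on $\tau$.

***Step 3:** Show that the perturbed point lies in $\mathcal B$.*

On $\mathcal A$, the inputs of the program differ from the states $x_t$ by at most $C\beta^{G/2}+3\ell^G$. By (2), its outputs differ from those in (3) by at most
$$C_S(C\beta^{G/2}+3\ell^G)+O(s).$$
Only the last term depends on $\tau$ or on the preamble.

Choose $G$ large in terms of $K,\gamma,H,S,r$, and then choose $s$ small. By the slack in (3), $V(A)$ is then a test with excess above $\gamma^2$. We can also ensure that $\Delta=x_0-\hat x(A)$ has $|\Delta|\le2r$. On $\mathcal A$, all columns are bounded by a constant $\Lambda$ that does not depend on $W$ or $x_0$. So the point lies in $\mathcal B$.

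***Step 4:** Bound $Z(W)$ from below.*

Let $\nu'$ be the density of the random point. Given the earlier variables, each variable is Gaussian with its prescribed noise level. So the factors for the preamble and the program are the same in $\nu'$ and $\nu_W$. Since $\tilde a_t-W\tilde x_t=s_t\xi_t-WR_t$,
$$\frac1N\log\frac{\nu'}{\nu_W}=\sum_{t<\tau}\frac{|s_t\xi_t-WR_t|^2-|s_t\xi_t|^2}{2s_t^2}+\frac{|\varepsilon\xi+\Delta|^2-|\varepsilon\xi|^2}{2\varepsilon^2}.$$
On $\mathcal A$, by (5), this is at most
$$C\varepsilon+\frac{4r}\varepsilon+\frac{2r^2}{\varepsilon^2}\le C'(\sqrt r+r^2).$$
Therefore $Z(W)\ge\frac12\exp(-C'(\sqrt r+r^2)N)$. With $C_1=2C'$, this contradicts (4) for large $N$. The quantity $Z(W)$ does not depend on $x_0$, so (4) excludes all initial states at once. ∎

### G Proof of Theorem 6

***Step 1:** Choose the constants.*

Choose the following in order.

1. Put $\gamma=\min(1,\delta/C_2)$, $H=H(\gamma)$ and $L=L(\gamma)$.
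2. Choose $r\in(0,1]$ with $I(1,\gamma,5H)>C_1(\sqrt r+r^2)$.
3. Put $\gamma'=r/(2C_2)$, $H'=H(\gamma')$ and $L'=L(\gamma')$.
4. Choose $K$ with $I(K,\gamma',5H')>2C_1$.

Place $K$ windows of length $L'$ before the final window $[T-L,T]$, and number them backward in time. Leave a gap $G$ between consecutive windows, including the final one, and between time $0$ and window $K$. Once $G$ is chosen, this determines $T$.

***Step 2:** Form a finite family of programs.*

Consider procedures that run Algorithm 1 at level $H'$ on windows $1,\dots,j$, for some $j\le K$. After each window except the last, they append its residual at a prescribed time to the list $v_1,v_2,\dots$. Their coefficients obey the bound of Lemma 4. We use two types.

- Type (a) has $j=K$ and also appends a residual of the last window. It outputs $\hat x=0$ and $v_1,\dots,v_K$.
- Type (b) outputs as $\hat x$ the result of window $j$. It also runs Algorithm 1 on the final window, at level $H$ with an empty list, and outputs one prescribed residual of that run.

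Type (a) reads only states at times at least $G$. Let $t_j$ be the end of window $j$. Type (b) reads only states at times at least $t_j+G$, because it does not read window $j$ itself.

These are programs of size at most a constant $S$ that does not depend on $G$. When $\|W\|\le B$, their outputs are Lipschitz in the coefficients, uniformly in $N$ and $G$. Restricting the coefficients to a fine constant grid leaves a bounded number of programs.

Apply Theorem 5 to each of them. For type (a), start at time $0$ and use $K,\gamma',5H'$ with accuracy $1$. For type (b), start at time $t_j$ and use $1,\gamma,5H$ with accuracy $r$. Let $G$ be the larger of the two resulting gaps. The union of the exceptional events has probability at most $e^{-c_1N}$.

***Step 3:** Apply the family to a trajectory.*

Run the windows in order, with the coefficients of Lemma 4. Append a $\gamma'$-expanded residual whenever one occurs.

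Suppose this happens in all $K$ windows. We obtain $K$ orthogonal $\gamma'$-expanded vectors. After rounding the coefficients, a program of type (a) satisfies (3), which has been excluded.

So there is a first window $j$ with no such residual. Its output is within $C_2\gamma'=r/2$ of $x_{t_j}$, and within $r$ after rounding. If a residual of the final window were $\gamma$-expanded, a program of type (b) would satisfy (3). Hence none is. Lemma 4 with the empty list gives $|x_T-y_T|\le C_2\gamma\le\delta$. ∎

### H Proof of Theorem 7

The Jacobian of one step of (1) is $\lambda I+(1-\lambda)D_tW$, where
$$D_t=\operatorname{diag}\big(g_tf'(g_tWx_t+u_t)\big).$$
Its norm is at most $B$. Let $J_t$ be the product of the first $t$ Jacobians. The cube is convex and invariant, so it suffices to prove $\|J_t\|\le C\rho^t$ along every trajectory.

Call a family *small* if it has at most $e^{C(n+1)}$ members for some constant $C$. By a volume bound, the control sequences of any fixed length have a small net of any fixed mesh. We take finitely many union bounds over small families, each for events of probability at most $e^{-c'N}$ with $c'>0$ constant. All of them succeed if $n\le cN$ and $c$ is small enough.

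***Step 1:** Predict the slopes.*

Fix $k$ and $\delta>0$. We claim that there are $T$ and a small family of input-free programs of bounded size with the following property, w.h.p. For every trajectory and every $t\ge T$, some member outputs diagonal contractions with
$$|D_{t+j}-\bar D_j|\le\delta\qquad(0\le j<k).\tag{6}$$

For fixed controls, (1) is admissible with $\ell=\lambda$ and $\mu=1-\lambda$. Its states have $|x_t|_4\le1$, and the clipping in Theorem 6 is inactive. Take $L$ and $T$ from that theorem with $p=4$ and accuracy $\delta'$. Apply it to every control sequence in a fine net.

Given a trajectory, round its controls on $[t-T,t+k]$ to the net. For a fine enough mesh, the rounded trajectory from $x_{t-T}$ stays within $\delta'$ of the original on this interval. So $x_t$ is within $2\delta'$ of the state reached from $0$ at time $t-L$ under the rounded controls.

Our programs run the network from $0$ for $L+k$ steps under net controls, and output the last $k$ slopes. Since $f'$ is Lipschitz, (6) holds when $\delta'$ and the mesh are small enough. The outputs are diagonal contractions for all values of the answers.

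***Step 2:** Dense reservoirs.*

Choose $\sigma_1>\sigma$ with $q_1=\lambda+(1-\lambda)\sigma_1<\rho$. Fix $k$ with $(C_0+1)q_1^k\le\rho^k$, and put $\theta=q_1^k/(kB^k)$.

Let $\mathcal S$ be the set of $k$-tuples of diagonal matrices with entries in $\theta\mathbb Z\cap[-2,2]$, each having at most $\vartheta N$ nonzero entries. Choose $\vartheta>0$ so small that $\mathcal S$ has at most $e^{c_0N/2}$ elements.

Apply Step 1 with $\delta=\theta\sqrt\vartheta/2$. Run all its programs with common noise vectors, at a noise level for which (2) moves the outputs by at most $\delta$. Write $\bar D_j$ for the noisy outputs.

For each program and each $(\Delta_j)\in\mathcal S$, expand the product
$$\prod_{j<k}\big(\lambda I+(1-\lambda)[\bar D_j+\Delta_j]_1W\big)$$
into $2^k$ terms, and apply Lemma 2 with $m=1$ to each. By a union bound, w.h.p. all these products have norm at most $C_0q_1^k$.

Now take a trajectory and $t\ge T$. For the matching program, at most $\vartheta N$ entries of $D_{t+j}-\bar D_j$ have magnitude $\theta$ or more. Round this difference toward zero to obtain $(\Delta_j)\in\mathcal S$ with
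$$\|D_{t+j}-[\bar D_j+\Delta_j]_1\|\le\theta.$$
The product of the $k$ Jacobians starting at time $t$ therefore has norm at most
$$C_0q_1^k+kB^k\theta\le\rho^k.$$
This conclusion does not involve the auxiliary noise. Splitting time into blocks gives $\|J_t\|\le(B/\rho)^{T+k}\rho^t$.

***Step 3:** A two-norm inequality for sparse reservoirs.*

Fix $\rho_1\in(q,\rho)$. Choose $p>2$ so close to $2$ that $b=(B/q)^{1-2/p}$ satisfies $qb<\rho_1$ and $\rho_1b<\rho$.

Let $P_l$ be the matrix of $\pi_l$, and put
$$Q=\lambda I+(1-\lambda)\sigma d^{-1/2}\sum_lP_l.$$
Any product $J$ of $k$ Jacobians is entrywise bounded in absolute value by $Q^k$. For fixed $k$, Fact 5 and the binomial expansion give $\|Q^k(I-\Pi)\|\le(k+2)q^k$ w.h.p. The $\ell^\infty$ operator norm of $Q^k(I-\Pi)$ is at most $2B^k$. Interpolate by the Riesz–Thorin theorem, and add the contribution of $Q^k\Pi$. For all $v$,
$$|Jv|\le(k+2)q^k|v|+B^k|v|_1,\tag{7}$$
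$$|Jv|_p\le2(k+2)(qb)^k|v|_p+B^k|v|_1.\tag{8}$$

***Step 4:** Apply Theorem 6 to the linearized system.*

Put $v_t=\rho_1^{-t}J_tv_0$ and $m_t=\max_{j\le t}|v_j|_p$. We claim that for each $\eta\in(0,1)$ there is $T_1$ such that, w.h.p., for all trajectories and all $v_0$,
$$|v_t|\le\eta\,m_t\qquad(t\ge T_1).\tag{9}$$

Set $\ell=\lambda/\rho_1$ and $\mu=\kappa=(1-\lambda)/\rho_1$, so that $\ell+\mu\sigma=q/\rho_1<1$. Fix $p'\in(2,p)$. Let $T'$ be the horizon given by Theorem 6 for exponent $p'$ and accuracy $\eta/4$. By scaling, assume $m_t=1/2$.

Use the slopes of Step 1, with $k=T'$ and starting time $t-T'$, to define
$$\bar v_0=[v_{t-T'}]_R,\qquad \bar v_{j+1}=\ell\bar v_j+\mu\bar D_jW\bar v_j.$$
We have three bounds.

- The initial error satisfies $|\bar v_0-v_{t-T'}|_{p'}\le R^{1-p/p'}$.
- The entries of $W\bar v_j$ are at most $R'=BR(B/\rho_1)^{T'}$ in magnitude.
- By (6), $|D_{t-T'+j}-\bar D_j|_{p'}\le2\delta^{2/p'}$.

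So at each step the error in $|\cdot|_{p'}$ is multiplied by at most $B/\rho_1$, and then increases by at most $2\mu R'\delta^{2/p'}$. Choose $R$ large and then $\delta$ small, so that
$$|\bar v_j-v_{t-T'+j}|_{p'}\le\eta/4\qquad(j\le T').$$
In particular $|\bar v_j|_{p'}\le1$. Let $T$ be the time supplied by Step 1 for this $\delta$, and put $T_1=T+T'$.

Let $\chi$ be a bounded function that equals the identity on $[-R',R']$, with $|\chi'|\le1$ and $\chi'$ 1-Lipschitz. Then $\bar v_j$ is a trajectory of the admissible system with $F_j(a)=\mu\bar D_j\chi(a)$. Its preamble is the program from Step 1. Boundedness of $\chi$ gives the required Lipschitz dependence on the preamble.

The horizon $T'$ depends on neither $\chi$ nor the preamble, so the order of these choices is valid. Since $F_j(0)=0$, the comparison trajectory $y$ in Theorem 6 is zero. A union bound over the small family of preambles gives $|\bar v_{T'}|\le\eta/4$. Thus $|v_t|\le\eta/2$, which is (9).

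***Step 5:** Conclude for sparse reservoirs.*

Fix $k$ with $2(k+2)(qb)^k\le\rho_1^k/4$, and take $\eta=(\rho_1/B)^k/4$. By (8) and (9),
$$|v_{t+k}|_p\le m_t/2\qquad(t\ge T_1).$$
So $m_t$ is constant from time $T_1+k$ on. It follows that $|J_tv|_p\le C\rho_1^t|v|_p$ for all $t$ and $v$, with $C=(B/\rho_1)^{T_1+k}$.

It remains to return to the Euclidean norm. Let $|v|=1$, and fix $t$. Write $v=v'+v''$, where $v'$ keeps the entries of magnitude at most $(B/q)^t$. Then $|v'|_p\le b^t$ and $|v''|_1\le(q/B)^t$. Applying (7) to $v''$ gives
$$|J_tv|\le C(\rho_1b)^t+(t+3)q^t.$$
For one sufficiently large fixed $t$, the right side is at most $\rho^t$. This holds for every initial state and control sequence, so splitting time into blocks of that length finishes the proof. ∎

### I Proof of Corollary 8

Let $W$ be the deterministic positive multiple of $W_0$ that is a dense reservoir with $\sigma=1-\delta/2$. By Fact 6, its spectral radius is at least $1-\delta$ w.h.p. The rescaled matrix is then $gW$ for some $g\in(0,1]$. Theorem 7 covers all such $g$ at once.

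Two state sequences compatible with the same left-infinite input sequence differ at any given time by at most $2C\rho^t$, for every $t$. They therefore coincide. At least one such sequence exists, by compactness of the cube. ∎

## References

[1] G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields*, 1995.

[2] C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.*, 2019.

[3] M. Buehner and P. Young. A tighter bound for the echo state property. *IEEE Trans. Neural Networks*, 2006.

[4] N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 2001.

[5] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 1979.

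[7] A. Hart, K. Olding, A. Cox, O. Isupova and J. Dawes. Using echo state networks to approximate value functions for control. arXiv:2102.06258, 2021.

[8] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

[9] H. Jaeger. A tutorial on training recurrent neural networks, covering BPPT, RTRL, EKF and the "echo state network" approach. GMD Report 159, 2002.

[10] H. Jaeger, M. Lukoševičius, D. Popovici and U. Siewert. Optimization and applications of echo state networks with leaky-integrator neurons. *Neural Networks*, 2007.

[11] A. Lasota and J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.*, 1973.

[12] H. Li, Y. Xia and W. Zhang. Finite sample analysis of LSTD with random projections and eligibility traces. *IJCAI*, 2018.

[13] M. Lukoševičius. A practical guide to applying echo state networks. In *Neural Networks: Tricks of the Trade*. Springer, 2012.

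[14] G. Manjunath and H. Jaeger. Echo state property linked to an input: exploring a fundamental characteristic of recurrent neural networks. *Neural Computation*, 2013.

[15] O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Related Fields*, 2002.

[16] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.

[17] H. Sompolinsky, A. Crisanti and H. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.

[18] T. Tao and V. Vu, with an appendix by M. Krishnapur. Random matrices: universality of ESDs and the circular law. *Ann. Probab.*, 2010.

[19] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

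[21] G. Wainrib and M. Galtier. A local echo state property through the largest Lyapunov exponent. *Neural Networks*, 2016.

[22] G. Wainrib and J. Touboul. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.*, 2013.

[23] I. Yildiz, H. Jaeger and S. Kiebel. Re-visiting the echo state property. *Neural Networks*, 2012.

[24] B. Zhang, D. Miller and Y. Wang. Nonlinear system modeling with random matrices: echo state networks revisited. *IEEE Trans. Neural Networks and Learning Systems*, 2012.
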